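# RANDOMIZED PRIMAL-DUAL REWEIGHTING FOR BLOCK-SEPARABLE EXTENDED LINEAR-QUADRATIC PROGRAMS WITH ONE SMALL CRITICAL FACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Rockafellar observed that the final phase of their conjugate gradient method for extended linear-quadratic programming is short if either critical face has low dimension. This paper shows that one small face can also bound the cost of the entire computation, measured in products with the $m\times n$ coupling matrix and its transpose. Suppose that the problem is fully quadratic, the dual data split into blocks of dimension at most $d$, the primal set is an orthant or a simplex, and the primal critical face has dimension at most $k$, where $k\ge1$. Given $k$ and a bound $\gamma\ge1$ on the coupling constant, a randomized method reduces the duality gap by a factor $\varepsilon$ from any feasible start, with probability at least $1-\delta$, using $O(kd^5\ln^4(mn\gamma/\varepsilon\delta))$ products. Nothing is assumed about the dual critical face or about nondegeneracy. For other polyhedra, the logarithm of the number of small faces enters the bound. On an orthant with diagonal primal quadratic term, a variant terminates exactly.

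These results come from a theorem on block-separable Lipschitz convex losses, which need not be smooth, symmetric or strongly convex. The same theorem matches the best $k$-sparse strategy in a bounded matrix game to within $\varepsilon$ using $O(k\ln^4(mn/\varepsilon\delta))$ products. Only products are counted; the remaining work is exponential in $k$.

**Key words.** Extended linear-quadratic programming, critical faces, decomposability, matrix-vector complexity, randomized smoothing, multiplicative weights, matrix games.

**AMS(MOS) subject classifications.** 90C20, 90C25, 90C60, 68W20

## 1. Introduction.

In large-scale extended linear-quadratic programming, the matrix coupling the primal and dual variables is usually never formed. In dynamic and stochastic models it is applied by a forward pass through the system, and its transpose by a backward pass, while the other data split into small blocks [2], [3]. Zhu and Rockafellar [1] designed primal-dual methods for this setting.

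Their Theorem 4.5 has a notable consequence. Under a nondegeneracy condition, once the iterates are near the solution and have reached a critical face, the number of conjugate gradient steps still needed is governed by the *smaller* of the dimensions of the two critical faces. The other dimension and the conditioning play no role. But by that stage the objective is effectively a single quadratic, and the theorem does not count the work of getting there through its possibly exponentially many cells.

We ask whether one small critical face controls that work too. For block-separable problems on polyhedra with few small faces, we show that it does. The number of products is linear in the dimension of the small face and in the logarithm of the number of faces that small, and polynomial in the block size. It is polylogarithmic in the dual dimension, the conditioning and the accuracy.

Earlier bounds are of three kinds. The first kind ignores the faces. Zhu [4] proved global linear rates for primal-dual steepest descent, and accelerated methods [5] need on the order of $\gamma$ products per digit, where $\gamma$ is the coupling constant. For matrix games, Karmarkar, O'Carroll and Sidford [6] obtain $\tilde O(\varepsilon^{-2/3})$ products, which is optimal up to logarithms for deterministic methods [7]; see [8] for randomized lower bounds.

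The second kind needs *both* solutions to be sparse. Maiti, Boczar, Jamieson and Ratliff [9] solve an $n\times n$ game from $\tilde O(nk^5)$ entries, where $k$ is the larger of the two support sizes.

The third kind comes from sketching and is closest to our work. When the dual variables are unconstrained, the primal objective is one quadratic. A constant-factor sketch of its Hessian, followed by iterative refinement, then gives logarithmic dependence on $\varepsilon$, as in Pilanci and Wainwright [10]. We claim no novelty for that special case. Dual constraints, however, create one-sided penalties, for which small sketches do not exist in general [11]. For $k$-sparse regression with such losses, Mai et al. [12] obtain sketches of size $\tilde O(\mu^2k/\varepsilon^2)$, where $\mu$ measures the imbalance of the data and can be infinite. They also show that the factor $\varepsilon^{-2}$ is unavoidable for oblivious sketches. Theorem 3.5 below has neither $\mu$ nor a power of $1/\varepsilon$. It uses adaptive products and returns a *mixture* of sparse points, which is harmless when the problem to be solved is convex.

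Several known devices enter the proof. Weights are raised in parallel, as in the packing and covering algorithms of Luby and Nisan [13] and Young [14]. Each row is smoothed in proportion to its weighted absolute mass, which recalls Sherman's regularizer [15]. Exponential perturbations are analyzed by shifting their density, as in Kalai and Vempala [16], and norms are estimated by Indyk's Cauchy medians [17]. What is new is a combination in which constant-factor norm estimates yield high accuracy for nonsmooth losses.

The problem is to find a saddle point of

$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru\quad\text{over }U\times V, \tag{1.1}$$

where $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$ are nonempty polyhedra and $P,Q$ are symmetric and positive semidefinite. The primal and dual objectives are $f(u)=\sup_{v\in V}L(u,v)$ and $g(v)=\inf_{u\in U}L(u,v)$.

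DEFINITION 1.1. (*Blocks, products and face counts.*) The problem has *dual blocks of size $d$* if $V=V_1\times\cdots\times V_\ell$ and $Q=\operatorname{diag}[Q_1,\dots,Q_\ell]$, each block having at most $d\le m$ variables. The corresponding row blocks of $R$ are denoted by $R_i$. A *product* is an evaluation of $Ru$ or $R^Tv$ at a vector of our choice. The number of nonempty faces of $U$ of dimension at most $k$ is denoted by $N_k$.

The real matrix $R$ is accessible only through products. All other data are known, and all other operations, including integration and sampling, are exact and free. The algorithms are thus conceptual, and they handle lists whose length is exponential in $k$.

For an orthant or a simplex in $\mathbb R^n$, one has $\ln N_k\le(k+1)\ln(n+2)$. For a cube, $\ln N_k\ge n\ln2$, and our bounds are useful only if a smaller family of eligible faces is known in advance.

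Except in Section 5, problem (1.1) is *fully quadratic*: $P$ and $Q$ are positive definite. We are given a number $\gamma\ge\max\{1,\|Q^{-1/2}RP^{-1/2}\|\}$, and we put $\kappa=1+\gamma^2$. Passing to the variables $P^{1/2}u$ and $Q^{1/2}v$ preserves blocks, faces and the number of products. We therefore take $P=I$, $Q=I$ and $\|R\|\le\gamma$. The Euclidean norm is $|\cdot|$, and $\mathbb B$ is its unit ball.

As in [1], let $F(u)$ maximize $L(u,\cdot)$ over $V$, and let $G(v)$ minimize $L(\cdot,v)$ over $U$. There is a unique saddle point $(\bar u,\bar v)$, the map $F$ is $\gamma$-Lipschitz, and $\nabla f(u)=p+u-R^TF(u)$ [1, Theorem 1.2 and Proposition 1.4]. The *critical faces* are

$$U_0=\operatorname*{argmin}_{u\in U}\nabla f(\bar u)\cdot u,\qquad V_0=\operatorname*{argmax}_{v\in V}\nabla g(\bar v)\cdot v .$$

We measure progress by the duality gap $\Delta(u):=f(u)-g(F(u))$, which costs two products.

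PROPOSITION 1.2. (Gap estimates.) *For every $u\in U$,*

$$\tfrac12|u-\bar u|^2\le f(u)-f(\bar u)\le\Delta(u)\le\kappa\,[f(u)-f(\bar u)]. \tag{1.2}$$

*For every $u\in U_0$,*

$$f(u)-f(\bar u)\le\tfrac12\kappa|u-\bar u|^2. \tag{1.3}$$

*Proof.* The first two inequalities in (1.2) are strong convexity and weak duality. The function $f-L(\cdot,F(u))$ vanishes at $u$ together with its gradient, which is $\gamma^2$-Lipschitz. Put $e=G(F(u))-u$. For $0\le t\le1$ it follows that

$$f(u+te)\le f(u)-t\Delta(u)-\tfrac12t(1-t)|e|^2+\tfrac12\gamma^2t^2|e|^2 .$$

The choice $t=1/\kappa$ gives the third inequality. Finally, (1.3) holds because $\nabla f$ is $\kappa$-Lipschitz and $\nabla f(\bar u)\cdot(u-\bar u)=0$ on $U_0$. □

## 2. Formulation of the Algorithms.

All the methods rest on the following *selection problem*. We are given candidates $u^1,\dots,u^N\in\mathbb R^n$, a number $\Gamma\ge1$, and a function

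$$H(u)=\phi(u)+\sum_{i=1}^\ell\rho_i(R_iu), \tag{2.1}$$

where $\phi$ and the $\rho_i$ are known finite convex functions. We assume that, for all $i$ and $j$,

$$|\phi(u^j)|\le\Gamma,\qquad |R_iu^j|\le\Gamma,\qquad \partial\rho_i(t)\subset\Gamma\mathbb B\ \text{ whenever }|t|\le\Gamma. \tag{2.2}$$

The task is to find a convex combination $u$ of the candidates with $H(u)\le\min_jH(u^j)+\varepsilon$.

It is convenient to make the problem homogeneous. Let $\Sigma$ be the unit simplex in $\mathbb R^N$, with vertices $e_j$. A *standard function of block size $d$* is

$$h(X)=c\cdot X+\sum_{i=1}^\ell\sigma_i(A_iX),\qquad |c_j|\le1,\quad\sum_i|a_{ij}|\le1. \tag{2.3}$$

Here $c$ is known, $\sigma_i$ is the support function of a known nonempty compact convex set $C_i\subset\mathbb B\subset\mathbb R^d$, and $a_{ij}$ is column $j$ of $A_i$. The stacked matrix $A$, with columns $a_j$, is accessed by products.

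PROPOSITION 2.1. (Reduction to standard form.) *A selection problem with blocks of size $d$ and accuracy $\varepsilon$ reduces to finding $x\in\Sigma$ with*

$$h(x)\le\min_jh(e_j)+\varepsilon/(6\ell\Gamma^3),$$

*where $h$ is a standard function of block size $d+1$. Each product with $A$ or $A^T$ costs one product with $R$ or $R^T$.*

*Proof.* Pad the blocks to size $d$, and subtract constants so that $\rho_i(0)=0$. Let $C_i$ be the closed convex hull of the vectors

$$(z,\ \rho_i(t)-z\cdot t)/(3\Gamma^2),\qquad |t|\le\Gamma,\quad z\in\partial\rho_i(t).$$

Put $a_{ij}=(R_iu^j,1)/(2\ell\Gamma)$ and $c_j=\phi(u^j)/(6\ell\Gamma^3)$. The required norm bounds follow from (2.2), and the claim about products is clear.

For $x\in\Sigma$ and $u=\sum_jx_ju^j$, the subgradient inequality gives $\sigma_i(A_ix)=\rho_i(R_iu)/(6\ell\Gamma^3)$. Since $\phi$ is convex, $H(u)\le6\ell\Gamma^3h(x)$, with equality at the vertices of $\Sigma$. □

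We smooth each block separately. Let $Z$ be a random vector in $\mathbb R^d$ with density $\varphi(z)$ proportional to $\exp(-|z|)$. For $w\in\mathbb R^d$ and an invertible matrix $S$, define

$$\psi_i(w,S)=\mathbb E\,\sigma_i(w+SZ),\qquad Y_i(z)=\nabla\sigma_i(w+Sz)\in C_i,$$

$$y_i=\mathbb E\,Y_i(Z),\qquad [a]_i=\mathbb E\,\big|(Y_i(Z)-y_i)\cdot a\big|. \tag{2.4}$$

The gradient exists almost everywhere. The vector $y_i$ is a smoothed dual response, and $[\,\cdot\,]_i$ measures how much that response fluctuates.

Because $[\,\cdot\,]_i$ is an $L^1$ seminorm, $a\mapsto\exp(-[a]_i)$ is the characteristic function of a symmetric 1-stable random vector $\xi_i$ [18, Chap. 2]. Take these vectors independent and put $\xi=(\xi_1,\dots,\xi_\ell)$. Then $\xi\cdot a_j$ is a Cauchy variable with scale

$$t_j:=\sum_i[a_{ij}]_i . \tag{2.5}$$

One product $A^T\xi$ samples these variables for all the candidates at once.

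For $0<\varepsilon\le1/10$ and $0<\delta\le1/2$, set

$$\lambda=2d+2\ln\frac1\varepsilon,\qquad \beta=\frac1{128\,d^{3/2}\lambda},\qquad J=d\ln(4\ell d\,\varepsilon^{-10}),$$

$$\alpha=\frac\beta{20J},\qquad T=\Big\lceil\frac{20}\alpha\ln\frac1\varepsilon\Big\rceil,\qquad\delta'=\frac{\varepsilon\delta}{4\ell T^2}. \tag{2.6}$$

Let $r$ be the least odd integer with $r\ge c_0(d+\ln(1/\delta'))$, where $c_0$ is the absolute constant in Proposition 3.1. We write "med" for the median over $l=1,\dots,r$.

**Algorithm 0.** (*Reweighting Cycle.*) Transform a vector $x\in\Sigma$ with positive components into another such vector $x'$ as follows.

*Step 0 (initialization).* Set $\nu:=0$, $X:=0$, $D:=x$, $\theta:=3$, and $S_i:=I/(2\ell d)$ for all $i$.

*Step 1 (primal update and widening).* Set $X:=X+D$, $W:=\sum_jX_j$ and $w_i:=A_iX$. Draw independent standard Cauchy variables $\eta^l_j$. With $r$ products, calculate $b_i^l=\sum_j\eta_j^lD_ja_{ij}$ for all $i$ and $l$. Put

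$$\hat K_i=\{\,b\in\mathbb R^d\mid z\cdot b\le2\operatorname{med}|z\cdot b_i^l|\ \text{ for all }z\,\}.$$

Choose a symmetric positive semidefinite matrix $M_i$ with

$$\beta\hat K_i\subset S_iM_i\mathbb B\subset\sqrt d\,\beta\hat K_i, \tag{2.7}$$

and set $S_i:=S_i(I+M_i)$. If $\nu=T$, terminate with $x':=X/W$.

*Step 2 (dual response and scores).* Form $y=(y_1,\dots,y_\ell)$ and the seminorms (2.4) at the pairs $(w_i,S_i)$. Draw $r$ independent copies $\xi^l$ of $\xi$, and calculate

$$\hat t_j=\operatorname{med}|\xi^l\cdot a_j|,\qquad s_j=c_j+y\cdot a_j+\tfrac14\hat t_j .$$

*Step 3 (choice of increment).* Let $D$ minimize $\sum_j(s_j-\theta)D_j$ subject to

$$0\le D\le\alpha X,\qquad\sum_jD_j\le\alpha W/2 .$$

Set $\theta:=(\theta W+s\cdot D)/(W+\sum_jD_j)$, increase $\nu$ by 1, and go to Step 1.

The matrix $M_i$ exists by John's ellipsoid theorem, applied to the symmetric compact convex set $\beta S_i^{-1}\hat K_i$ within its span. Each iteration uses at most $2r+2$ products.

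The term $\hat t_j/4$ in the score serves two purposes. It is small enough that the score remains a lower bound on $h(e_j)$, so that a good candidate always scores well. It is large enough to pay for the extra smoothing needed when candidate $j$ gains weight. There is a constant factor of room between these two requirements, and this is why crude estimates of $t_j$ suffice.

To solve a selection problem, we put it in standard form and run successive cycles from the uniform vector, keeping the best output. Theorem 3.5 specifies the number of cycles. The next two algorithms apply this procedure to (1.1).

**Algorithm 1.** (*Primal-Dual Reweighting.*) The input consists of $u_0\in U$, an integer $k\ge0$, and $\varepsilon,\delta\in(0,1/2]$.

*Step 0 (evaluation).* Calculate $v_0=F(u_0)$ and $\varrho=\sqrt{2\Delta(u_0)}$. If $\varrho=0$, return $u_0$. Otherwise use the variable $w=(u-u_0)/\varrho$, and put

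$$H(w)=\frac{f(u_0+\varrho w)-f(u_0)}{\varrho^2},\qquad\phi(w)=\frac{L(u_0+\varrho w,v_0)-f(u_0)}{\varrho^2}.$$

*Step 1 (candidate generation).* Let $\tau=\sqrt\varepsilon/(2\kappa)$. For each face of $(U-u_0)/\varrho$ of dimension at most $k$, choose a maximal $\tau$-separated subset of its intersection with $\mathbb B$. Keep as candidates those chosen points at which $\phi\le1$. If there are none, return $u_0$.

*Step 2 (selection).* Solve the selection problem for $H$ with accuracy $\varepsilon/(4\kappa)$ and failure probability $\delta$, obtaining $w$. Return $u_0+\varrho w$.

The proof of Theorem 4.1 verifies that $H$ has the form (2.1)–(2.2).

**Algorithm 2.** (*Exact Method for $U=\mathbb R^n_+$.*) The input consists of $k\in\{1,\dots,n\}$ and $\delta\in(0,1/2]$.

*Step 0 (initialization).* Set $\mathcal I:=\emptyset$ and $\varepsilon_0:=1/(16n^3\kappa^2)$.

*Step 1 (optimality test).* Using the columns of $R$ indexed by $\mathcal I$, find the minimizer $u_0$ of $f$ among the points of $U$ supported in $\mathcal I$. If $\Delta(u_0)=0$, terminate with $(u_0,F(u_0))$.

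*Step 2 (enlargement).* Run Algorithm 1 from $u_0$ with parameters $k,\varepsilon_0,\delta/k$, obtaining $u$. Add to $\mathcal I$ every $j$ with $u_j>\sqrt{2\varepsilon_0\Delta(u_0)}$. Obtain each new column by one product, and go to Step 1.

## 3. Convergence of the Reweighting Cycles.

For $D\ge0$, consider the zonotope

$$K_i(D)=\Big\{\sum_j\omega_jD_ja_{ij}\ \Big|\ -1\le\omega_j\le1\Big\}.$$

It is additive and increasing in $D$, and it contains $A_iD$. We first show that Step 1 estimates it within a constant factor.

PROPOSITION 3.1. (Median estimates.) *There is an absolute constant $c_0$ such that, conditionally on the past, each of the following holds with probability at least $1-\delta'$.*

(a) *For a given $i$ in Step 1, $K_i(D)\subset\hat K_i\subset4K_i(D)$.*

(b) *For a given $j$ in Step 2, $t_j/2\le\hat t_j\le2t_j$.*

*Proof.* Half-spaces in $\mathbb R^d$ have Vapnik–Chervonenkis dimension $d+1$. By the uniform convergence theorem [19], for suitable $c_0$ the following holds with probability at least $1-\delta'$: among $r$ independent identically distributed points, the frequency of every closed half-space is within $0.05$ of its probability. Apply this to the points $b_i^l$.

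For each $z$, the variable $z\cdot b_i^l$ is Cauchy with scale $\zeta(z)=\sum_jD_j|z\cdot a_{ij}|$, and $\zeta$ is the support function of $K_i(D)$. Suppose $\zeta(z)>0$. The sets

$$\{b\mid |z\cdot b|\ge2\zeta(z)\}\quad\text{and}\quad\{b\mid |z\cdot b|\ge\zeta(z)/2\}$$

have probabilities below $0.3$ and above $0.7$, respectively. Each is a union of two disjoint closed half-spaces, so their frequencies are below $0.4$ and above $0.6$. Hence

$$\zeta(z)/2\le\operatorname{med}|z\cdot b_i^l|\le2\zeta(z).$$

This is also true when $\zeta(z)=0$, and (a) follows. The same argument in dimension one gives (b). □

When (a) holds, (2.7) gives

$$\beta K_i(D)\subset S_iM_i\mathbb B\subset4\sqrt d\,\beta K_i(D), \tag{3.1}$$

where $S_i$ is the matrix before the update.

PROPOSITION 3.2. (Increments are small relative to the smoothing.) *Throughout a cycle, $1\le W\le2\varepsilon^{-10}$. If (3.1) has held in every execution of Step 1 so far, then*

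$$\|S_i\|\le\frac1{2\ell d}+4\sqrt d\,\beta\sum_jX_j|a_{ij}|, \tag{3.2}$$

*and $S_i^{-1}K_i(D)\subset\frac1{20}\mathbb B$ whenever $0\le D\le\alpha X$.*

*Proof.* The first claim follows from $W\le(1+\alpha/2)^T$ and (2.6). Each update adds $S_iM_i$ to $S_i$, so (3.2) follows from the right inclusion in (3.1). In particular, $\|S_i\|\le W$.

Drop the index $i$. Let $D^s$ and $M^s$ belong to the $s$th execution of Step 1, and let $S^s$ be the resulting matrix. The left inclusion in (3.1) gives

$$\beta(S^s)^{-1}K(D^s)\subset(I+M^s)^{-1}M^s\,\mathbb B\subset\big(\ln\det(I+M^s)\big)\,\mathbb B,$$

because $t/(1+t)\le\ln(1+t)$ for $t\ge0$. The current $S^{-1}$ arises from $(S^s)^{-1}$ through multiplication on the left by contractions $(I+M)^{-1}$. Hence $\beta S^{-1}K(D^s)$ lies in the same ball. The radii add up to

$$\ln\det(2\ell d\,S)\le d\ln(2\ell d\,W)\le J .$$

Since $X=\sum_sD^s$, we obtain $S^{-1}K(D)\subset\alpha S^{-1}K(X)\subset(\alpha J/\beta)\mathbb B=\frac1{20}\mathbb B$. □

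The next proposition establishes the two properties of the scores mentioned in Section 2.

PROPOSITION 3.3. (Envelope inequalities.) *Fix a block and drop its index. Let $y$ and $[\,\cdot\,]$ be given by (2.4) at $(w,S)$.*

(a) *For every $a$, one has $y\cdot a+\frac12[a]\le\sigma(a)$ and $[a]\le2|a|$.*

(b) *Let $K$ be a compact convex set with $S^{-1}K\subset\frac1{20}\mathbb B$. Let $M$ be symmetric and positive semidefinite, with $SM\mathbb B\subset4\sqrt d\,\beta K$. Then for every $b\in K$,*

$$\psi(w+b,S(I+M))\le\psi(w,S)+y\cdot b+\tfrac18\max_{a\in K}[a]+\tfrac\varepsilon8\max_{a\in K}|a| .$$

*Proof.* (a) The variable $(Y(Z)-y)\cdot a$ has mean zero and is at most $\sigma(a)-y\cdot a$. Its mean absolute value is twice the mean of its positive part, which proves the first inequality. The second holds because $C\subset\mathbb B$.

(b) We first move $w$. Put $z_0=S^{-1}b$, so that $|z_0|\le1/20$. By convexity,

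$$\sigma(w+b+Sz)-\sigma(w+Sz)\le Y(z+z_0)\cdot b$$

for almost every $z$. Since $Y(Z)-y$ has mean zero and $|\varphi(z-z_0)/\varphi(z)-1|\le e^{1/20}-1$, we get

$$\begin{aligned}\psi(w+b,S)-\psi(w,S)-y\cdot b&\le\int\big((Y(z)-y)\cdot b\big)\big(\varphi(z-z_0)-\varphi(z)\big)\,dz\\&\le(e^{1/20}-1)[b].\end{aligned} \tag{3.3}$$

Next we widen $S$. Put $Z'=(I+M)Z+z_0$. Convexity and $\mathbb EZ=0$ give

$$\psi(w+b,S(I+M))-\psi(w+b,S)\le\mathbb E\,\big[(Y(Z')-y)\cdot SMZ\big]. \tag{3.4}$$

We split this expectation according to whether $|Z|\le\lambda$.

The hypotheses imply $\|M\|\le4\sqrt d\,\beta/20\le1/(20\lambda)$. On the event $|Z|\le\lambda$ we therefore have $\varphi(Z)\le e^{1/10}\varphi(Z')$. Since $\det(I+M)\ge1$, a change of variables shows that, for every fixed $a$,

$$\mathbb E\big[\,|(Y(Z')-y)\cdot a|\,;\ |Z|\le\lambda\big]\le e^{1/10}[a].$$

On this event, $SMZ$ is a combination of the $d$ columns of $SM$ with coefficients of modulus at most $\lambda$. Those columns lie in $4\sqrt d\,\beta K$. The contribution to (3.4) is thus at most

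$$4d^{3/2}\beta\lambda\,e^{1/10}\max_K[a]=\frac{e^{1/10}}{32}\max_K[a].$$

The variable $|Z|$ has the gamma distribution with shape $d$. If $\Xi$ has the gamma distribution with shape $d+1$, then

$$\mathbb E\big[\,|Z|\,;\ |Z|>\lambda\big]=d\,\Pr(\Xi>\lambda)\le d\,2^{d+1}e^{-\lambda/2}\le2d\varepsilon .$$

Since $|Y-y|\le2$, the event $|Z|>\lambda$ contributes at most

$$16d^{3/2}\beta\varepsilon\max_K|a|\le\tfrac\varepsilon8\max_K|a|.$$

Add these bounds to (3.3), noting that $e^{1/20}-1+e^{1/10}/32<1/8$. □

THEOREM 3.4. (Alternative for one cycle.) *Let $h$ be a standard function, fix an index $j^*$, and put $h^*=h(e_{j^*})$. With probability at least $1-\delta$, the output of Algorithm 0 satisfies*

$$h(x')\le h^*+\varepsilon\qquad\text{or}\qquad x'_{j^*}\ge x_{j^*}/\varepsilon. \tag{3.5}$$

*In every case, $x'_{j^*}\ge\varepsilon^{11}x_{j^*}$.*

*Proof.* The last assertion holds because $X\ge x$ and $W\le2\varepsilon^{-10}$.

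Call $j$ *underrated* in an iteration if $\hat t_j<t_j/2$. Consider the event that, throughout the cycle,

(i) the inclusions (3.1) hold for all $i$;

(ii) $\hat t_{j^*}\le2t_{j^*}$;

(iii) the sum of $X_j$ over the underrated indices is at most $\varepsilon W/T$.

By Proposition 3.1, with Markov's inequality for (iii), this event fails with probability at most

$$\big(\ell(T+1)+T+T^2/\varepsilon\big)\delta'\le\delta.$$

Assume that it occurs.

We first show that the final value of $\theta$ nearly bounds $h(x')$. At the end of each Step 1, put

$$\Phi=c\cdot X+\sum_i\psi_i(w_i,S_i).$$

Jensen's inequality gives $h(X)\le\Phi$. For $\nu=0$, the identity $\mathbb E|Z|=d$ and (3.2) give

$$\Phi\le h(x)+d\sum_i\|S_i\|\le2+\tfrac12+4d^{3/2}\beta\le3=\theta W .$$

By Proposition 3.2, we may apply Proposition 3.3(b) in each later update, with $K=K_i(D)$ and $b=A_iD$. On $K_i(D)$, any seminorm is bounded by the sum over $j$ of $D_j$ times its value at $a_{ij}$. Summing over the blocks, we find that $\Phi$ increases by at most

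$$\sum_jD_j\big(c_j+y\cdot a_j+\tfrac18t_j+\tfrac\varepsilon8\big).$$

If $j$ is not underrated, the expression in parentheses is at most $s_j+\varepsilon/8$. Otherwise it is at most $s_j+\varepsilon/8+1/4$, since $t_j\le2$. By (iii) and $D\le X$, the increase is therefore at most

$$s\cdot D+\frac\varepsilon8\sum_jD_j+\frac{\varepsilon W}{4T}.$$

Meanwhile $\theta W$ increases by exactly $s\cdot D$. At termination, then,

$$h(x')\le\Phi/W\le\theta+\varepsilon/2. \tag{3.6}$$

If the final $\theta$ is at most $h^*+\varepsilon/2$, the first alternative holds. Suppose that it is larger. Since $D=0$ is feasible in Step 3, $\theta$ never increases, so $\theta>h^*$ throughout. By (ii) and Proposition 3.3(a), we also have $s_{j^*}\le h^*$ throughout. Put $\pi=X_{j^*}/W$. In each iteration there are two cases.

*Case 1: $D_{j^*}=\alpha X_{j^*}$.* Then $\pi$ is multiplied by at least $(1+\alpha)/(1+\alpha/2)\ge1+\alpha/3$, and $\theta$ does not increase.

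*Case 2: $D_{j^*}<\alpha X_{j^*}$.* Since $s_{j^*}<\theta$, optimality in Step 3 forces $\sum_jD_j=\alpha W/2$. It also forces $s_j\le s_{j^*}\le h^*$ whenever $D_j>0$, for otherwise weight could profitably be moved from $j$ to $j^*$. Hence $\theta-h^*$ is divided by at least $1+\alpha/2$, while $\pi$ is divided by at most that factor.

In both cases $\pi/(\theta-h^*)^2$ is multiplied by at least $1+\alpha/3$. Over the cycle it is multiplied by at least $e^{\alpha T/4}\ge\varepsilon^{-5}$. Initially $\theta-h^*\le5$, and finally $\theta-h^*>\varepsilon/2$. Therefore

$$x'_{j^*}\ge\varepsilon^{-5}\frac{\varepsilon^2}{100}\,x_{j^*}\ge\frac{x_{j^*}}\varepsilon .\qquad\square$$

THEOREM 3.5. (Selection by mixtures.) *Let $H$ satisfy (2.1)–(2.2), where $R$ has $m$ rows divided into blocks of size at most $d$. Let $\varepsilon,\delta\in(0,1/2]$, and put $\Lambda=\ln(m\Gamma/\varepsilon\delta)$. A randomized method using*

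$$O\big(d^5\Lambda^3(\ln N+\Lambda)\big)$$

*products finds a convex combination $u$ of the candidates such that, with probability at least $1-\delta$,*

$$H(u)\le\min_jH(u^j)+\varepsilon .$$

*Proof.* Apply Proposition 2.1, and put $\varepsilon'=\varepsilon/(6\ell\Gamma^3)<1/10$. Let $j^*$ minimize $h(e_j)$. Starting from the uniform vector, run

$$n_c=1+\lfloor2\ln N/\ln(1/\varepsilon')\rfloor$$

successive cycles with parameters $\varepsilon'$ and $\delta/24$. Keep the output with the least value of $h$. These values are available from Step 1.

By Markov's inequality, with probability at least $1-\delta$ the alternative (3.5) fails in at most $n_c/24$ cycles. Suppose that this is so, and that no output has $h\le h^*+\varepsilon'$. By Theorem 3.4, the weight of $j^*$ has then been multiplied by at least

$$(1/\varepsilon')^{\,n_c-12n_c/24}>N .$$

This is impossible, since the weight started at $1/N$.

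For the count, (2.6) with block size $d+1$ gives $1/\alpha=O(d^{7/2}\Lambda^2)$ and $r=O(d+\Lambda)$. The total number of iterations is $n_c(T+1)=O((\ln N+\Lambda)/\alpha)$, and each uses at most $2r+2$ products. □

## 4. Global Complexity and Finite Termination.

We return to the fully quadratic problem (1.1). The critical face condition of [1] is not needed in this section.

THEOREM 4.1. (Global bound from one small face.) *Let the problem be fully quadratic, with dual blocks of size $d$. Suppose that $\bar u$ lies in a face of $U$ of dimension at most $k$, as it does when $\dim U_0\le k$. Put $\Lambda=\ln(m\gamma/\varepsilon\delta)$. From any $u_0\in U$, Algorithm 1 uses*

$$O\big(d^5\Lambda^3\,(\ln N_k+(k+1)\Lambda)\big) \tag{4.1}$$

*products and returns a point $u\in U$ such that, with probability at least $1-\delta$,*

$$f(u)-g(F(u))\le\varepsilon\,\Delta(u_0).$$

*If $U$ is an orthant or a simplex and $k\ge1$, the bound (4.1) is $O(kd^5\ln^4(mn\gamma/\varepsilon\delta))$.*

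*Proof.* Assume $\varrho>0$. Put $z_i=q_i-R_iu_0$ and

$$\chi_i(z)=\max_{v_i\in V_i}\{v_i\cdot z-\tfrac12|v_i|^2\}.$$

The gradient of $\chi_i$ is the projection onto $V_i$, and $\nabla\chi_i(z_i)$ is block $i$ of $v_0$. Substitution in (1.1) gives $H(w)=\phi(w)+\sum_i\rho_i(R_iw)$, where

$$\rho_i(t)=\varrho^{-2}\big(\chi_i(z_i-\varrho t)-\chi_i(z_i)+\varrho\nabla\chi_i(z_i)\cdot t\big).$$

The functions $\phi$ and $\rho_i$ are convex, and they are known from the products $Ru_0$ and $R^Tv_0$. We have $\rho_i\ge0$, and $|\nabla\rho_i(t)|\le|t|$ because projections are nonexpansive.

Every candidate satisfies $|R_iw|\le\gamma$ and $\phi(w)\le1$. It also satisfies $\phi(w)\ge-1/2$, since $L(\cdot,v_0)\ge g(v_0)$ on $U$. Thus (2.2) holds with $\Gamma=\gamma$. A comparison of volumes gives $N\le N_k(3/\tau)^k$, and (4.1) follows from Theorem 3.5.

It remains to exhibit a good candidate. The smallest face containing $\bar u$ has dimension at most $k$ and is contained in $U_0$. By (1.2), $|\bar u-u_0|\le\varrho$. Step 1 therefore chooses a point $w'$ such that $u'=u_0+\varrho w'$ lies in $U_0$ and $|u'-\bar u|\le\tau\varrho$. By (1.3),

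$$f(u')-f(\bar u)\le\tfrac12\kappa\tau^2\varrho^2=\frac{\varepsilon\Delta(u_0)}{4\kappa}.$$

In particular $\phi(w')\le H(w')\le1$, so $w'$ is kept. When Step 2 succeeds,

$$f(u)-f(\bar u)\le\frac{\varepsilon\Delta(u_0)}{4\kappa}+\frac{\varepsilon\varrho^2}{4\kappa}\le\frac{\varepsilon\Delta(u_0)}\kappa .$$

The conclusion follows from (1.2). □

Since the gap is computable, an unsuccessful run can be detected and repeated. Taking $\varepsilon=\delta=1/2$ then gives a global linear rate: the expected cost of each halving of the gap is (4.1) with $\Lambda=\ln(4m\gamma)$.

On an orthant, the exact solution can be reached at a cost that stays bounded however close the problem is to degeneracy.

THEOREM 4.2. (Finite termination.) *Let the problem be fully quadratic, with dual blocks of size $d$, $U=\mathbb R^n_+$, and $P$ diagonal. Suppose that $\bar u$ has at most $k$ positive components. Let $\Omega$ be the ratio of the largest to the smallest positive component of $P^{1/2}\bar u$, with $\Omega=1$ if $\bar u=0$. With probability at least $1-\delta$, Algorithm 2 terminates at $(\bar u,\bar v)$ after*

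$$O\Big(kd^5\ln^4\!\Big(\frac{mn\gamma}\delta\Big)\cdot\min\Big\{k,\ 1+\frac{\ln\Omega}{\ln2n}\Big\}\Big)$$

*products. It never terminates at any other pair.*

*Proof.* Because $P$ is diagonal, the normalization $P=I$ preserves the orthant. The last assertion follows from (1.2).

Consider an execution of Step 2, and let $\mu=\max_{j\notin\mathcal I}\bar u_j$. Then $\mu>0$, for otherwise Step 1 would have terminated. Let $\tilde u$ be obtained from $\bar u$ by setting the components outside $\mathcal I$ to zero. This point is feasible in Step 1. It lies in the smallest face containing $\bar u$, and hence in $U_0$. Proposition 1.2 gives

$$\Delta(u_0)\le\kappa\,[f(\tilde u)-f(\bar u)]\le\tfrac12\kappa^2n\mu^2 .$$

The threshold $\omega=\sqrt{2\varepsilon_0\Delta(u_0)}$ is therefore at most $\mu/(4n)$.

If Algorithm 1 succeeds, then $|u-\bar u|\le\omega$ by (1.2). Every added index then has $\bar u_j>0$, while every index still outside $\mathcal I$ has $\bar u_j\le2\omega\le\mu/(2n)$. Thus each successful pass adds at least one index of the support, adds no other index, and divides $\mu$ by at least $2n$.

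As long as all passes succeed, there are consequently at most $\min\{k,1+\ln\Omega/\ln2n\}$ of them. The probability of a failure among the first $k$ passes is at most $\delta$. Theorem 4.1 bounds the cost of each pass, and the columns cost at most $k$ further products. □

COROLLARY 4.3. (Either face suffices.) *Let $U=\mathbb R^n_+$ and $V=\mathbb R^m_+$, and let $P$ and $Q$ be diagonal and positive definite. Given $k\ge\max\{1,\min\{\dim U_0,\dim V_0\}\}$, the exact saddle point can be found with probability at least $1-\delta$ using $O(k^2\ln^4(mn\gamma/\delta))$ products.*

*Proof.* We may assume $k\le\min\{m,n\}$. Apply Algorithm 2 to $L$, and also to $-L$ with the two variables interchanged. Both problems have blocks of size 1. Alternate the products of the two runs until one terminates. Theorem 4.2 applies to at least one of them. □

When $d$ is fixed and $m$, $\gamma$ and $\Omega$ are polynomial in $n$, the count in Theorem 4.2 is linear in $k$ up to logarithms. This order cannot be improved. The proof is a routine use of Gaussian conditioning; see [20] for much finer results of this kind.

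PROPOSITION 4.4. (The factor $k$ is necessary for exact solution.) *Let $U=\mathbb R^k_+$, $V=\mathbb R^k$, $P=Q=I$, $p=-\mathbf 1$ and $q=0$. No randomized method using at most $k/2-2$ products returns $\bar u$ with probability at least $1/2$ for every $R$ with $\|R\|\le1/(2\sqrt k)$. All these problems have $\Omega\le2$.*

*Proof.* For such $R$, the vector $(I+R^TR)^{-1}\mathbf 1$ is within $1/4$ of $\mathbf 1$. It is therefore $\bar u$, and $\Omega\le2$. The saddle point solves

$$\mathcal M(u,v):=(u-R^Tv,\ v+Ru)=(\mathbf 1,0).$$

Fix the random choices of the method, and let $R$ have independent standard Gaussian entries. Let $\mathcal X$ and $\mathcal Y$ be the spans of the vectors so far multiplied by $R$ and by $R^T$. We may assume that each query is a unit vector orthogonal to the earlier ones on its side. Conditionally on the answers, the block of $R$ from $\mathcal X^\perp$ to $\mathcal Y^\perp$ is still standard Gaussian.

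Before query number $s\le k/2$, the span of $\mathcal M(\mathcal X\times\mathcal Y)$ and $(\mathbf 1,0)$ has dimension at most $s$. The query adds a generator to $\mathcal M(\mathcal X\times\mathcal Y)$ whose conditional law is a nondegenerate Gaussian on an affine set of dimension at least $k-s+1>s$. Almost surely this generator lies outside that span. By induction, $(\mathbf 1,0)\notin\mathcal M(\mathcal X\times\mathcal Y)$ almost surely after at most $k/2$ queries.

A method that returns $\bar u$ could, with two more products, arrange that $(\bar u,\bar v)\in\mathcal X\times\mathcal Y$. Since the admissible matrices have positive Gaussian probability, no method has the stated guarantee. □

## 5. Problems without Strong Convexity.

Theorem 3.5 uses no curvature. It therefore applies directly to linear problems, without an outer proximal iteration. In this section only a primal solution is produced, and $\varepsilon,\delta\in(0,1/2]$.

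COROLLARY 5.1. (Bounded problems.) *Let (1.1) have dual blocks of size $d$, with $P$ and $Q$ positive semidefinite and possibly zero. Suppose that $U,V\subset\Gamma\mathbb B$ and that $p,q,P,Q,R$ have norms at most $\Gamma$, for a given $\Gamma\ge1$. Suppose also that some primal optimal solution lies in a face of dimension at most a given $k$. Then a point $u\in U$ with $f(u)\le\min_Uf+\varepsilon$ can be found with probability at least $1-\delta$ within the bound (4.1), where now $\Lambda=\ln(m\Gamma/\varepsilon\delta)$.*

*Proof.* The function $f$ has the form (2.1) with

$$\phi(u)=p\cdot u+\tfrac12u\cdot Pu,\qquad\rho_i(t)=\max_{v_i\in V_i}\{v_i\cdot(q_i-t)-\tfrac12v_i\cdot Q_iv_i\}.$$

For candidates in $U$, condition (2.2) holds with $2\Gamma^3$ in place of $\Gamma$. Moreover, $f$ is $3\Gamma^2$-Lipschitz on $U$. Take as candidates $\varepsilon/(6\Gamma^2)$-nets of the faces of dimension at most $k$, and apply Theorem 3.5 with accuracy $\varepsilon/2$. □

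In a matrix game the dual set is a single large simplex, but one extra primal variable makes the problem separable.

COROLLARY 5.2. (Matrix games.) *Let $R$ have entries in $[-1,1]$, and let $k\ge1$. Let $\operatorname{val}_k$ be the minimum of $\max_i(Ru)_i$ over the probability vectors $u$ with at most $k$ nonzero components. With*

$$O\big(k\ln^4(mn/\varepsilon\delta)\big)$$

*products, one can find a probability vector $u$, not necessarily sparse, such that $\max_i(Ru)_i\le\operatorname{val}_k+\varepsilon$ with probability at least $1-\delta$. In particular, such a $u$ is $\varepsilon$-optimal if the minimizing player has an optimal strategy supported on $k$ actions, whatever the support of the opponent's strategies.*

*Proof.* The function

$$H(u,t)=t+\sum_i\max\{0,(Ru)_i-t\}$$

is at least $\max_i(Ru)_i$, and it equals $t$ when $t\ge\max_i(Ru)_i$. Let $u$ range over an $\varepsilon/4$-net, in the $\ell_1$ norm, of the $k$-sparse probability vectors. Let $t$ range over a grid in $[-1,1]$ of mesh at most $\varepsilon/4$ that includes the endpoints.

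These pairs are the candidates. Their number satisfies $\ln N=O(k\ln(n/\varepsilon))$, and one of them has $H\le\operatorname{val}_k+\varepsilon/2$. Apply Theorem 3.5 to the matrix $[R,-\mathbf 1]$ with $d=1$, $\Gamma=2$ and accuracy $\varepsilon/2$. □

Three questions remain open. We do not know whether comparable product counts can be achieved with arithmetic polynomial in $k$, or whether the dependence on the block size can be removed. Also, the local theorem in [1] depends only on the rank of the part of $R$ coupling the two critical faces. That rank can be much smaller than either dimension, and we do not know whether it has a global counterpart.
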